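# A Softened Greedy Algorithm for Remote-Clique: An Approximation Scheme Quasi-Polynomial in n/k

Claude

*Autonomous unpublished manuscript*

## Abstract

The *remote-clique* problem asks for $k$ of the $n$ points of a metric space with the largest sum of pairwise distances. Birnbaum and Goldman proved that the greedy algorithm is a 2-approximation. We show that a softened, randomly restarted version of the greedy rule achieves ratio $1+\varepsilon$ in expectation, in every metric, in time $n\cdot\exp(O(\ln^2(en/k)/\varepsilon^2))$. The best earlier scheme takes time $n^{O(\log n/\varepsilon^4)}$. We also obtain a deterministic polynomial-time approximation scheme for $k\ge n/2^{O(\sqrt{\log n})}$. Under the Strongish Planted Clique Hypothesis this range is optimal: if $O$ is replaced by $\omega$, no constant ratio below 2 is achievable in polynomial time. Finally, for all $1<d<k$, we strictly improve the ratio $(2k-2)/(k+d-2)$ of Birnbaum and Goldman's $d$-Greedy Augment at no cost in running time.

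**Keywords:** approximation schemes, dispersion, multiplicative weights, remote-clique

## 1 Introduction

### Motivation

Suppose that we must pick $k$ of $n$ servers, sites or documents so that the chosen ones differ as much as possible. If differences are measured by a metric and added over all chosen pairs, this is the *remote-clique* problem, also called *max-sum dispersion*. The usual solution is greedy: keep adding the point whose total distance to the points already chosen is largest.

The greedy algorithm can lose a factor of 2, and this factor is regarded as the limit of polynomial time. The evidence for that limit, however, comes from instances in which $k$ is a tiny fraction of $n$. In thinning a data set, for example, one may keep a sizable share of the points. This paper asks how the achievable ratio depends on $n/k$.

### Related Work

Ravi, Rosenkrantz, and Tayi [17] bounded the ratio of the greedy algorithm by 4, and Hassin, Rubinstein, and Tamir [13] reached ratio 2 with other algorithms. Birnbaum and Goldman [6] analyzed $d$-Greedy Augment, which adds $d$ vertices at a time and takes time $O(kdn^d)$. Its ratio is exactly $(2k-2)/(k+d-2)$, which tends to 2 for every fixed $d$. Borodin et al. [7] showed that no constant below 2 is achievable in polynomial time if planted clique is hard. Polynomial-time schemes are known for distances of negative type [9] and for doubling metrics [8].

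The work closest to ours is by Abboud, Cohen-Addad, Lee, and Manurangsi [1]. They gave a scheme for general metrics with running time $n^{O(\log n/\varepsilon^4)}$, using Barman's additive scheme for densest $k$-subgraph [5]. The classical schemes for dense problems [4, 10, 12] handle $k=\Omega(n)$. They have additive error $\varepsilon n^2$, and reducing this to $\varepsilon k^2$ makes their time bounds exponential in a power of $n/k$. For graphs that contain a $k$-clique, the method of Feige and Seltser [11] gives a trade-off between time and density (see [15]).

### Our Result

Let $L=\ln(n/k)$, and let $OPT$ be the optimal average edge weight. Our algorithm, Soft Greedy, returns a solution of expected value at least $(1-\varepsilon)OPT$ in time
$$n\cdot\exp\big(O((1+L)^2/\varepsilon^2)\big)$$
(Theorem 5). For every $k$, this lowers the power of $1/\varepsilon$ in the exponent of [1] from 4 to 2. It also replaces $\log n$ by $\log(en/k)$ in both places where it occurs. For fixed $\varepsilon$, the time is

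- polynomial if $k\ge n/2^{O(\sqrt{\log n})}$, in which case the scheme can be made deterministic (Theorem 9);
- $n^{1+o(1)}$ if $k\ge n/2^{o(\sqrt{\log n})}$, so that it beats the greedy algorithm in both ratio and speed;
- linear if $k=\Omega(n)$.

Theorem 5 also gives a faster bound for ratios close to 2. Together, the two bounds determine what polynomial time can achieve, assuming the Strongish Planted Clique Hypothesis [16]. On the class of instances with $L\le\lambda(n)$, the ratio $2/(1+\gamma)$, for $\gamma\le1/2$, is achievable if $\ln(1/\gamma)=\Omega(\lambda^2/\ln n)$. It is not achievable if $\ln(1/\gamma)=o(\lambda^2/\ln n)$ (Theorem 11). In particular, the best constant ratio jumps from $1+\varepsilon$ to 2 at $\lambda=\Theta(\sqrt{\ln n})$.

We also improve the bound of [6] in its own terms, with no dependence on $n$. That bound says that at most a fraction $(k-d)/(2k-2)$ of $OPT$ is lost. In time $O(kn^d)$, we multiply this loss by $(k-d+1)/k$ (Theorem 10).

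### Our Technique

The greedy algorithm commits to the vertex that is farthest in total from its earlier choices. Soft Greedy instead maintains a distribution $\mu$ that favors such vertices. It draws a *pivot* from $\mu$ and shifts $\mu$ toward the vertices far from the pivot.

We measure progress by the relative entropy $\Phi$ of an optimal solution with respect to $\mu$. Initially $\Phi\le L$. While $\mu$ is far from optimal, either a typical pivot or a pivot from the optimal solution lowers $\Phi$ by $\Omega(\varepsilon^2)$. Drawing a pivot of the second kind costs a factor of about $e^{-\Phi}$ in probability. Thus $\Phi$ bounds both the number of lucky draws still needed and the price of each one, which explains the exponent $L^2/\varepsilon^2$.

Several ingredients are borrowed. Lemma 1 is a variant of structural results in [8] and [1]. Capped multiplicative updates and their entropy analysis come from online learning [14, 20], and we round by the pipage method [2, 19]. Guessing sample vertices of an optimal solution goes back to [4, 11], and partial enumeration to [18]. The lower bound uses a graph product as in [3, 16], analyzed by counting bicliques as in [15].

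### Organization

Section 2 introduces fractional solutions and three facts about them. Section 3 presents the algorithm, and Section 4 proves the upper bounds. Section 5 proves the conditional lower bound, and Section 6 lists open questions.

## 2 Preliminaries

### Notation

For a vertex set $X$, let $w(X)$ be the total weight of the edges inside $X$. For disjoint sets $X$ and $Y$, let $w(X,Y)$ be the total weight of the edges between them. For distributions $\mu$ and $\nu$ on the vertices, let
$$W(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)w(u,v),$$
where $w(v,v)=0$. A vertex may stand for the corresponding singleton or point mass. We write $E_\mu f=\sum_v\mu(v)f(v)$ and $y_+=\max\{y,0\}$. An arithmetic operation, a weight lookup and the draw of a uniform random number each take unit time.

### Problem Definition

The input is a complete graph on a set $V$ of $n$ vertices, with nonnegative weights $w$ that obey the triangle inequality, and an integer $2\le k\le n$. The goal is a $k$-set $T$ that maximizes $\operatorname{avg}(T)=w(T)/\binom k2$. An algorithm has ratio $c$ if the expected value of $\operatorname{avg}(T)$ is at least $OPT/c$. We assume $OPT>0$.

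Fix an optimal set $S$, let $\sigma$ be the uniform distribution on $S$, and put
$$A=W(\sigma,\sigma)=\frac{k-1}{k}\,OPT .$$

### Fractional Solutions

For a vertex $o$, let $h(o)$ be the mean of the $k$ largest distances $w(o,v)$, $v\in V$. Let $F(o)=\{v: w(o,v)>3h(o)\}$. Note that $|F(o)|<k$.

**Lemma 1.** *Let $k\ge6$. Every vertex $o$ satisfies $A\le2h(o)$ and $F(o)\subseteq S$. At least half of the vertices $o$ satisfy $h(o)\le6A$.*

*Proof.* Write $\rho(v)=w(o,v)$ and $h=h(o)$. The triangle inequality gives $A\le2E_\sigma\rho\le2h$. Suppose that $v\in F(o)\setminus S$, and let $s\in S$ be nearest to $o$, so that $\rho(s)\le h$. Replacing $s$ by $v$ increases $w(S)$ by at least
$$\sum_{u\in S-s}\big(\rho(v)-\rho(s)-2\rho(u)\big)=(k-1)\rho(v)-(k-3)\rho(s)-2\sum_{u\in S}\rho(u)\ge(k-1)(\rho(v)-3h)>0 .$$
This contradicts optimality.

Next choose $c\in S$ with $W(c,\sigma)\le A$. For $v\notin S$, the triangle inequality and optimality give
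$$(k-1)w(c,v)\le w(c,S-c)+w(v,S-c)\le2w(c,S-c)\le2(k-1)OPT .$$
So every vertex outside $S$ lies within $2\,OPT$ of $c$. By Markov's inequality, so does at least half of $S$. Also $h(c)\le A+2\,OPT\le3\,OPT$. Hence every $o$ within $2\,OPT$ of $c$ has $h(o)\le5\,OPT\le6A$. □

Once a *center* $o$ has been chosen, we scale the weights so that $h(o)=1$, and we write $F=F(o)$ and $\rho(v)=w(o,v)$. The center is *good* if $h(o)\le 6A$. In that case
$$1/6\le A\le2. \tag{1}$$

A *fractional solution* is a distribution $\mu$ on $V$ with $0<\mu(v)\le1/k$ for all $v$, and $\mu(v)=1/k$ for $v\in F$. Its *value* is $W(\mu,\mu)$. Every fractional solution has $E_\mu\rho\le1$ and agrees with $\sigma$ on $F$.

**Lemma 2.** *Let $\mu$ be a fractional solution.*

*(a) In time $O(n)$ one can draw a $k$-set $T$ with $E[\operatorname{avg}(T)]/OPT\ge(W(\mu,\mu)-2/k)/A$. A set that meets this bound can also be found deterministically in polynomial time.*

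*(b) In time $O(n\eta^{-2}\log(2/\beta))$ one can estimate $W(\mu,\mu)$ to within $\eta$, with failure probability at most $\beta$.*

*Proof.* Let $g(u,v)=\rho(u)+\rho(v)-w(u,v)$. By the triangle inequality, $0\le g(u,v)\le2\min\{\rho(u),\rho(v)\}$. Define
$$G(x)=(k-1)\sum_v\rho(v)x_v-\sum_{\{u,v\}\in\binom V2}g(u,v)x_ux_v .$$
At the indicator vector of a $k$-set $T$, this equals $w(T)$. At $x=k\mu$, it equals
$$\frac{k^2}2W(\mu,\mu)-\sum_v\rho(v)x_v(1-x_v)\ \ge\ \frac{k^2}2\big(W(\mu,\mu)-2/k\big).$$
Since $g\ge0$, the function $G$ is convex along any line that raises one coordinate and lowers another at the same rate.

Start at $x=k\mu$. While $x$ is not integral, choose two fractional coordinates and move along their line until one of them reaches 0 or 1. Choose the direction at random so that the mean displacement is zero, or deterministically so that $G$ does not decrease. After at most $n$ moves we have a $k$-set, and $E[G]$ has not decreased. Dividing by $\binom k2OPT=k^2A/2$ proves (a).

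For (b), we have $W(\mu,\mu)=2E_\mu\rho-E[g(u,v)]$, where $u$ and $v$ are drawn independently from $\mu$. The first term can be computed exactly. Since $E[g(u,v)^2]\le4(E_\mu\rho)^2\le4$, the second can be estimated by the median of $O(\log(2/\beta))$ means of $O(\eta^{-2})$ samples each. □

Our measure of progress is the relative entropy
$$\Phi(\mu)=E_\sigma\ln(\sigma/\mu)\ge0 .$$
Let $\mu_0$ be the fractional solution that is constant outside $F$. By Jensen's inequality,
$$\Phi(\mu_0)\le\ln E_\sigma(\sigma/\mu_0)=\ln\frac{|F|+(n-|F|)}k=L. \tag{2}$$

To *reweight* $\mu$ by a positive function $m$ is to replace it by the fractional solution $\mu'$ with
$$\mu'(v)=\min\{1/k,\ \theta\, m(v)\mu(v)\}\qquad(v\notin F).$$
Here $\theta>0$ is chosen to make the total mass 1. It exists by continuity, and repeated median selection finds it in time $O(n)$. The *gain* of the reweighting is
$$X=E_\sigma\ln m-\ln E_\mu m .$$
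Clearly $|X|\le\ln(\max m/\min m)$.

**Lemma 3.** *Every reweighting satisfies $\Phi(\mu')\le\Phi(\mu)-X$.*

*Proof.* Scaling $m$ changes neither $\mu'$ nor $X$, so assume that $E_\mu m=1$. Let $\varphi=\ln(\mu'/(m\mu))$. Then $E_{\mu'}\varphi\ge0$, because it is a relative entropy. Moreover,
$$E_\sigma\varphi-E_{\mu'}\varphi=\sum_v(\sigma(v)-\mu'(v))(\varphi(v)-\ln\theta)\ge0 .$$
Indeed, the first factor vanishes on $F$, and the second vanishes if $\mu'(v)<1/k$. In the remaining case both factors are nonpositive. Therefore $\Phi(\mu)-\Phi(\mu')=E_\sigma\ln m+E_\sigma\varphi\ge X$. □

## 3 The Algorithm

Soft Greedy has two parameters, an accuracy $0<\eta\le1/10$ and a number of restarts $J$. It uses two kinds of steps.

- A *soft step* with pivot $z$ reweights by $1+\eta f_z$. Here $f_z(v)=w(z,v)-w(z,o)$ for $v\notin F$, and $f_z(v)=0$ for $v\in F$. The triangle inequality gives $|f_z|\le3$.
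- A *sharp step* with pivots $s,u$ reweights by the function that equals $1/\eta$ on
$$H_{s,u}=\{v: w(s,v)-w(s,u)\ge1/60\}$$
and equals 1 elsewhere.

Soft steps suffice for the approximation scheme. Sharp steps make much faster progress while the value of $\mu$ is close to half of the optimum.

**Algorithm 1** Soft Greedy

```
o ← the vertex of least h among ⌈log₂(1/η)⌉ uniformly random vertices
scale the weights so that h(o) = 1, and compute F and μ₀
repeat J times                                    {one walk}
    μ ← μ₀
    loop: do exactly one of the following
        with probability η²:      leave the loop
        with probability η²:      draw s, u independently from μ; take a sharp step
        with probability 1 − 2η²: draw z from μ; take a soft step
    estimate W(μ,μ) to within η, with failure probability η/J
round the μ with the largest estimate, and return the resulting set
```

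If the total number of loop iterations exceeds $J/\eta^3$, the algorithm aborts and returns an arbitrary $k$-set. A walk makes $1/\eta^2$ iterations in expectation, so this happens with probability at most $\eta$. Each iteration takes time $O(n)$, and hence the running time is
$$O\big(nJ\eta^{-3}\log(J/\eta)\big). \tag{3}$$
On rational input, $\mu$ can be kept over a common denominator whose length grows by a polynomial amount per step. Polynomial time bounds therefore carry over to the bit model.

For small $k$ we use a second algorithm, *$d$-Seeded Greedy*. It tries every set $T$ of $d-1$ vertices and completes it greedily, always adding a vertex $v\notin T$ that maximizes $w(v,T)$. It returns the best of the resulting $k$-sets. Each completion takes time $O(kn)$, so the total time is $O(kn^d)$.

## 4 Upper Bound

The central claim is that a single walk has a reasonable chance of ending at a fractional solution of high value.

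**Lemma 4.** *Let $k\ge6$, suppose that the center is good, and let $\mu$ be the result of one walk.*

*(a) With probability at least $\eta^2\exp\big(-(L^2+50L)/(2\eta^2)\big)$, we have $W(\mu,\mu)\ge A-20\eta$.*

*(b) Let $\eta\le e^{-18}$ and $I=\ln(1/\eta)-9$. With probability at least $\eta^2\exp\big(-L^2/(2I)-6L\big)$, we have $W(\mu,\mu)\ge A/2+10\eta$.*

We first derive the main theorem from this lemma. The derivation also uses Theorem 10, whose proof is independent of the rest of the section.

**Theorem 5.** *Remote-clique has randomized algorithms with the following guarantees on every instance.*

*(a) For $0<\varepsilon<1$, the expected value is at least $(1-\varepsilon)OPT$, and the running time is $n\cdot\exp\big(O((1+L)^2/\varepsilon^2)\big)$.*

*(b) For $0<\gamma\le e^{-18}$, the expected value is at least $\frac{1+\gamma}2OPT$, and the running time is*
$$O\Big(n\,\gamma^{-6}(n/k)^7\exp\frac{L^2}{2\ln(1/\gamma)-18}\Big).$$

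*Proof.* Take $\eta=\varepsilon/142$ for (a) and $\eta=\gamma$ for (b).

Suppose first that $k<2/\eta$. For (a), examine all $k$-sets. There are at most $(en/k)^k=\exp(O((1+L)/\varepsilon))$ of them. For (b), run 2-Seeded Greedy. By Theorem 10, its value is at least $(1/2+1/k)OPT\ge\frac{1+\gamma}2OPT$, and its time is $O(kn^2)=O(n\gamma^{-2}(n/k))$.

Now let $k\ge2/\eta$. Let $p$ be the probability bound in the relevant part of Lemma 4, and run Soft Greedy with $J=\lceil p^{-1}\ln(1/\eta)\rceil$. The stated running times follow from (3).

There are four ways to fail: the center is not good, the center is good but no walk reaches the value promised by Lemma 4, some estimate is wrong, or the algorithm aborts. Each has probability at most $\eta$. If none occurs, selecting by the estimates loses at most $2\eta$ in value, and rounding loses at most $2/k\le\eta$. By Lemma 2 and (1), the expected fraction of $OPT$ obtained in (a) is at least
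$$(1-4\eta)\frac{A-23\eta}A\ge(1-4\eta)(1-138\eta)\ge1-\varepsilon .$$
In (b) it is at least
$$(1-4\eta)\frac{A/2+7\eta}A\ge(1-4\eta)\Big(\frac12+\frac72\eta\Big)\ge\frac{1+\gamma}2 .\qquad□$$

To prove Lemma 4, we compare the walk with one that is allowed to draw pivots from $S$. A *move* is a soft or sharp step together with its pivots. Let $P_\mu$ give the probability of each move at the state $\mu$. These probabilities are positive and sum to $1-\eta^2$. The *cost* of a distribution $Q$ on moves is
$$K(Q)=E_Q\ln(Q/P_\mu).$$
The next lemma says that it suffices for the gain to pay for the cost.

**Lemma 6.** *Let $\mathcal G$ be a set of fractional solutions, and let $a,b\ge0$. Suppose that at every fractional solution $\mu\notin\mathcal G$ there is a distribution $Q$ on moves whose gain $X$ satisfies*
$$K(Q)\le(2a\Phi(\mu)+b)\,E_Q[X]-a\,E_Q[X^2]. \tag{4}$$
*Then a walk ends in $\mathcal G$ with probability at least $\eta^2\exp(-aL^2-bL)$.*

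*Proof.* Let $\Psi=a\Phi^2+b\Phi$. If a move takes $\mu$ to $\mu'$, then $0\le\Phi(\mu')\le\Phi(\mu)-X$ by Lemma 3. Hence
$$\Psi(\mu')\le\Psi(\mu)-(2a\Phi(\mu)+b)X+aX^2 .$$
For $\mu\notin\mathcal G$, inequality (4) now gives $E_Q\Psi(\mu')\le\Psi(\mu)-K(Q)$. By Jensen's inequality,
$$\sum_{\text{moves}}P_\mu\, e^{-\Psi(\mu')}\ge E_Q\Big[\frac{P_\mu}Q\,e^{-\Psi(\mu')}\Big]\ge\exp\big(-K(Q)-E_Q\Psi(\mu')\big)\ge e^{-\Psi(\mu)}. \tag{5}$$

Let $Y_t$ be the value of $e^{-\Psi}$ after $t$ iterations, with two exceptions. It is frozen at the first visit to $\mathcal G$, and it is set to 0 if the walk stops before such a visit. Then $0\le Y_t\le1$, and $E[Y_t]$ is nondecreasing by (5). The probability that the walk is still running after $t$ iterations tends to 0. So the walk visits $\mathcal G$ with probability at least $e^{-\Psi(\mu_0)}$, which is at least $\exp(-aL^2-bL)$ by (2). After its first visit, it stops immediately with probability $\eta^2$. □

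The next two lemmas supply the distributions $Q$. For the current state $\mu$, write
$$B=W(\sigma,\mu),\qquad C=W(\mu,\mu),\qquad\Phi=\Phi(\mu).$$

**Lemma 7.** *Let $Q$ be a soft step whose pivot is drawn from $\pi$, where either*

*(i) $\pi=\mu$ and $B-C\ge10\eta$, or*

*(ii) $\pi=\sigma$ and $A-B\ge10\eta$.*

*Then $E_Q[X]\ge\eta^2$ and $E_Q[X^2]\le49\eta^2$. The cost is at most $3\eta^2$ in case (i), and at most $\Phi+3\eta^2$ in case (ii).*

*Proof.* For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$. So for any function $f$ with $|f|\le3$, reweighting by $1+\eta f$ has gain
$$X\ge\eta\,(E_\sigma f-E_\mu f)-9\eta^2. \tag{6}$$
Since $\sigma$ and $\mu$ agree on $F$ and have the same total mass,
$$E_\sigma f_z-E_\mu f_z=W(z,\sigma)-W(z,\mu). \tag{7}$$
The mean of (7) over $z$ is $B-C$ in case (i) and $A-B$ in case (ii). Thus $E_Q[X]\ge\eta^2$. Also $|X|\le\ln\frac{1+3\eta}{1-3\eta}\le7\eta$. Finally, the cost is $E_\pi\ln(\pi/\mu)-\ln(1-2\eta^2)$, and $-\ln(1-2\eta^2)\le3\eta^2$. □

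If $C$ is close to $A/2$ and case (i) does not apply, then the triangle inequality is almost tight on triangles with two vertices from $\sigma$ and one from $\mu$. We show that a single threshold test then separates $\sigma$ from $\mu$ almost perfectly.

**Lemma 8.** *Let $\eta\le e^{-18}$ and $I=\ln(1/\eta)-9$. Suppose that the center is good, $C<A/2+10\eta$ and $B-C<10\eta$. Let $Q$ be a sharp step with $s$ drawn from $\sigma$ and $u$ drawn independently from $\mu$. Then $E_Q[X]\ge I$, $E_Q[X^2]\le4I^2$ and $K(Q)\le\Phi+4I$.*

*Proof.* Draw $s,s',s''$ from $\sigma$ and $u,v$ from $\mu$, all independently. Define the slack
$$\Delta_u(s,s')=w(s,u)+w(s',u)-w(s,s')\ge0 .$$
Its mean is $D=2B-A$, so $0\le D<40\eta$. It follows from (1) that $C>B-10\eta\ge A/2-10\eta\ge1/15$. By the triangle inequality, every vertex $x$ therefore satisfies
$$W(x,\mu)\ge C/2\ge1/30. \tag{8}$$

We first show that $H=H_{s,u}$ has small mass under $\mu$. Expanding the slacks gives the identity
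$$2w(s,u)=w(s,s')+w(s,s'')-w(s',s'')+\Delta_u(s,s')+\Delta_u(s,s'')-\Delta_u(s',s'').$$
Subtract it from the same identity for $v$, and drop the nonpositive terms. This yields
$$2\big(w(s,v)-w(s,u)\big)\le\Delta_v(s,s')+\Delta_v(s,s'')+\Delta_u(s',s''),$$
and hence
$$E\big[(w(s,v)-w(s,u))_+\big]\le3D/2. \tag{9}$$
By Markov's inequality, $E[\mu(H)]\le90D\le3600\eta$.

Next we show that $H$ contains almost all of $S$. By (8),
$$w(s,s')-w(s,u)=w(s',u)-\Delta_u(s,s')\ge\frac1{30}-\big(W(s',\mu)-w(s',u)\big)_+-\Delta_u(s,s').$$
The first subtracted term has mean at most $3D/2$, by (9) and Jensen's inequality over $v$. The second has mean $D$. If $s'\notin H$, their sum exceeds $1/60$. Thus $E[1-\sigma(H)]\le150D\le6000\eta$.

The gain satisfies $X\ge\sigma(H)\ln(1/\eta)-\ln(1+\mu(H)/\eta)$. By concavity of the logarithm and $\eta\le e^{-18}$,
$$E_Q[X]\ge(1-6000\eta)\ln(1/\eta)-\ln3601\ge I .$$
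The other two claims follow from $|X|\le\ln(1/\eta)\le2I$ and $K(Q)=\Phi+2\ln(1/\eta)$. □

*Proof of Lemma 4.* In each part, let $\mathcal G$ consist of the fractional solutions that have the required value. We verify (4) at each $\mu\notin\mathcal G$.

For (a), take $a=1/(2\eta^2)$ and $b=25/\eta^2$. Since $(A-B)+(B-C)>20\eta$, one of the cases of Lemma 7 applies. The right side of (4) is then at least $\Phi+25-49/2\ge\Phi+3\eta^2$.

For (b), take $a=1/(2I)\le1/18$ and $b=6$. If $B-C\ge10\eta$, use case (i) of Lemma 7. The right side of (4) is at least $(6-49/18)\eta^2\ge3\eta^2$. Otherwise use Lemma 8, and the right side is at least $(\Phi/I+6)I-2I=\Phi+4I$.

Lemma 6 now gives both bounds. □

Randomness can be removed from the approximation scheme by restricting the pivots to a short list.

**Theorem 9.** *For $0<\varepsilon<1$, a $k$-set of value at least $(1-\varepsilon)OPT$ can be found deterministically in time*
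$$n^{O(1)}\exp\big(O\big((1+L)(L+\ln(2/\varepsilon))/\varepsilon^2\big)\big).$$

*Proof.* Let $\eta=\varepsilon/192$. If $k<2/\eta$, examine all $k$-sets. Otherwise choose the center with least $h$, which is good by Lemma 1. Take a prime $q$ with $n\le q\le2n$, and regard $V$ as a subset of $\mathbb Z_q$. Let $t=\min\{q,\lceil108(n/k)^2/\eta^2\rceil\}$. Each pair $\alpha,\beta\in\mathbb Z_q$ defines a list $z_i=\alpha+\beta i$, for $0\le i<t$. Put
$$\bar f=\frac1k\sum_{z\in S}f_z,\qquad\hat f=\frac q{tk}\sum_{i:\,z_i\in S}f_{z_i}.$$
We claim that some list satisfies
$$\frac q{tk}\,|\{i:z_i\in S\}|\le2\qquad\text{and}\qquad\|\hat f-\bar f\|_2^2\le k\eta^2/2. \tag{10}$$
If $t=q$, take $\beta=1$. Otherwise choose $\alpha$ and $\beta$ at random, so that the $z_i$ are uniform and pairwise independent. The first quantity in (10) has mean 1. Each $\hat f(v)$ has mean $\bar f(v)$ and variance at most $9q/(tk)$. So the second quantity has mean at most $18n^2/(tk)\le k\eta^2/6$. By Markov's inequality, (10) fails with probability at most $1/2+1/3$. This proves the claim.

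For each list, explore the tree of depth $\lfloor L/\eta^2\rfloor$ rooted at $\mu_0$ and defined as follows. The children of $\mu$ are its reweightings by $1+\eta f$, where $f$ is either $\sum_z\mu(z)f_z$ or one of the $f_{z_i}$ with $z_i\in V$. Take the node of largest value over all these trees, and round it deterministically. There are $q^2$ trees, each with at most $(t+1)^{1+L/\eta^2}$ nodes, which gives the time bound.

Consider a list that satisfies (10) and a node with $C<A-31\eta$. We show that one of its reweightings has $E_\sigma f-E_\mu f\ge10\eta$. If $B-C\ge10\eta$, then $f=\sum_z\mu(z)f_z$ works, by (7). Otherwise $E_\sigma\bar f-E_\mu\bar f=A-B>21\eta$. Since $\|\sigma-\mu\|_2^2\le2/k$, the Cauchy–Schwarz inequality and (10) give $E_\sigma\hat f-E_\mu\hat f\ge20\eta$. The coefficients of $\hat f$ sum to at most 2, so some $f_{z_i}$ works.

By (6) and Lemma 3, this reweighting lowers $\Phi$ by at least $\eta^2$. As $\Phi(\mu_0)\le L$ and $\Phi\ge0$, the tree must contain a node of value at least $A-31\eta$. By Lemma 2 and (1), the output has value at least $(1-32\eta/A)OPT\ge(1-\varepsilon)OPT$. □

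It remains to analyze $d$-Seeded Greedy. The point is that a greedy completion earns full credit for the optimal edges that touch the seed.

**Theorem 10.** *For $1\le d\le k$, the algorithm $d$-Seeded Greedy runs in time $O(kn^d)$ and returns a set of value at least*
$$\Big(1-\frac{k-d}{2k-2}\cdot\frac{k-d+1}k\Big)OPT .$$

*Proof.* Let $T$ and $R$ be disjoint sets with $|T|+|R|=k$. We prove by induction on $|R|$ that the greedy completion of $T$ has weight at least $w(T)+w(T,R)+w(R)/2$. This is clear if $R$ is empty.

Otherwise, let $v$ be the next vertex added. Let $r\in R$ be nearest to $v$, with $r=v$ if $v\in R$, and put $R'=R-r$. The greedy rule gives $w(v,T)\ge w(r,T)$. For $x\in R'$ we have $w(r,x)\le w(r,v)+w(v,x)\le2w(v,x)$, so $w(v,R')\ge w(r,R')/2$. By induction applied to $T+v$ and $R'$, the final weight is at least
$$w(T)+w(v,T)+w(T,R')+w(v,R')+w(R')/2\ \ge\ w(T)+w(T,R)+w(R)/2 .$$

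Now let $T$ be a uniformly random $(d-1)$-subset of $S$, and let $R=S\setminus T$. The bound becomes $w(S)-w(R)/2$, and $E[w(R)]=\binom{k-d+1}2OPT$. Some seed does at least as well as this average. □

For $d=1$ this recovers the factor 2 of [6], and for $1<d<k$ it is strictly stronger than their bound. For example, with $k=4$, quadratic time now guarantees $3/4$ of the optimum instead of $2/3$.

## 5 Lower Bound

We use the *Strongish Planted Clique Hypothesis* (SPCH) of Manurangsi, Rubinstein, and Schramm [16], read as applying to randomized algorithms. It asserts that for some $\delta\in(0,1/2)$, no algorithm with running time $N^{o(\log N)}$ does both of the following:

- accept the random graph $G(N,1/2)$ with probability at most $1/3$;
- accept $G(N,1/2)$ with a planted clique of size $\lceil N^\delta\rceil$ with probability at least $2/3$.

**Theorem 11.** *Let $1\le\lambda(n)\le\ln n$ and $0<\gamma(n)\le1/2$ be computable in time $n^{O(1)}$. Consider the instances of remote-clique with $\ln(n/k)\le\lambda(n)$.*

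*(a) If $\ln(1/\gamma)=\Omega(\lambda^2/\ln n)$, then a randomized polynomial-time algorithm achieves ratio $2/(1+\gamma)$ on these instances.*

*(b) If $\ln(1/\gamma)=o(\lambda^2/\ln n)$ and SPCH holds, then no such algorithm exists, even when all weights are 1 or 2.*

*Proof.* For (a), use 2-Seeded Greedy if $\gamma\le2/k$, and use Theorem 5(b) if $2/k<\gamma\le e^{-18}$. In the remaining case $\lambda^2=O(\ln n)$, and we use Theorem 5(a) with $\varepsilon=1/4$. The time is polynomial in each case.

For (b), suppose that such an algorithm exists. We are given a graph $\Gamma$ on a large number $N$ of vertices, and we put $\kappa=\lceil N^\delta\rceil$. Define
$$\ell(n)=\Big\lceil\delta^{-1}\sqrt{260\ln(4/\gamma(n))}\Big\rceil,\qquad x(n)=\lambda(n)/\ell(n).$$
The assumption on $\gamma$ implies that $\ln n=o(x(n)^2)$. Let $n$ be least with $x(n)\ge\ln N$, and write $\ell=\ell(n)$ and $\gamma=\gamma(n)$. Then $n\to\infty$ with $N$, and $x(n-1)<\ln N$ gives $\ln n=o(\ln^2N)$. Also $\ell\ln N\le\lambda(n)\le\ln n$. Hence $N^\ell\le n$ and $\ell=o(\ln N)$.

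Let $M=\lfloor n/N^\ell\rfloor$. Label $n$ vertices with $\ell$-tuples of vertices of $\Gamma$, using each tuple $M$ or $M+1$ times. Call two labels *compatible* if every entry of one is equal or adjacent in $\Gamma$ to every entry of the other. Give an edge weight 2 if the labels of its ends are compatible, and weight 1 otherwise. These weights form a metric. Set $k=\kappa^\ell M$. Then $n/k\le2(N/\kappa)^\ell\le N^\ell\le e^{\lambda(n)}$, so the instance is in our class. If $\Gamma$ has a $\kappa$-clique, then $OPT=2$.

Now let $\Gamma$ be drawn from $G(N,1/2)$, and put $b=\lceil3\log_2N\rceil\le5\ln N$. Except with probability $N^{2b}2^{-b^2}=o(1)$, no two disjoint $b$-sets are completely joined in $\Gamma$. Assume that this holds, and fix any $k$-set $T$. Let $p$ be the probability that two independent uniform members of $T$ have compatible labels. Then $\operatorname{avg}(T)\le1+pk/(k-1)\le1+2p$.

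To bound $p$, let $t=\lceil12b/(\delta\ell)\rceil\le13b/(\delta\ell)$. Draw $u_1,\dots,u_t,v_1,\dots,v_t$ independently and uniformly from $T$. By two applications of Jensen's inequality, all $t^2$ pairs $(u_i,v_j)$ have compatible labels with probability at least $p^{t^2}$. When this happens, the labels on one of the two sides use fewer than $2b$ vertices of $\Gamma$ in total. There are at most $N^{2b}(2b)^{t\ell}$ such sequences of $t$ labels, and each label is drawn with probability at most $(M+1)/k\le(2/\kappa)^\ell$. For large $N$, therefore,
$$p^{t^2}\le2N^{2b}(4b/\kappa)^{t\ell}\le N^{3b}N^{-\delta t\ell/2}\le N^{-\delta t\ell/4}.$$
It follows that
$$\ln\frac1p\ge\frac{\delta\ell\ln N}{4t}\ge\frac{\delta^2\ell^2}{260}\ge\ln\frac4\gamma .$$
So every $k$-set has value at most $1+\gamma/2$.

In the planted case, the supposed algorithm returns a set of expected value at least $1+\gamma$. Since values are at most 2, its value exceeds $1+\gamma/2$ with probability at least $\gamma/2$. Run it $\lceil4/\gamma\rceil$ times, and accept if this ever happens. The test accepts a planted graph with probability at least $1-e^{-2}$, and a random graph with probability $o(1)$. As $\ln(1/\gamma)=o(\ln n)$, it takes time $n^{O(1)}=N^{o(\log N)}$. This contradicts SPCH. □

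Theorem 9 and the case of constant $\gamma$ in Theorem 11(b) give the following dichotomy.

**Corollary 12.** *Let $\lambda$ be as in Theorem 11, and consider the instances with $k\ge ne^{-\lambda(n)}$. If $\lambda=O(\sqrt{\ln n})$, they admit a deterministic polynomial-time approximation scheme. If $\lambda=\omega(\sqrt{\ln n})$ and SPCH holds, no randomized polynomial-time algorithm achieves a constant ratio below 2 on them.*

## 6 Discussion

The difficulty of remote-clique in a general metric is governed by $\ln^2(n/k)$. When this quantity is $O(\ln n)$, the greedy factor 2 can be replaced by $1+\varepsilon$ in polynomial time. When it may grow faster, the constant 2 is optimal under SPCH.

Our lower bound concerns ratios bounded away from 1, and we have not shown that the factor $1/\varepsilon^2$ in the exponent is necessary. The constants in our analysis are large, so the running times are of asymptotic interest only. It would be useful to know whether a deterministic scheme can match the nearly linear time of Soft Greedy. It is also natural to ask for the best ratio achievable in time $O(n^d)$ when $k$ is fixed.
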